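# On Risk and Maturity in Hopping-Proof Mining Pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long miners must wait to be paid if a pool is to make the award of each share nearly certain. Shares are reported immediately, and each is a full solution independently with probability $p\le 1/2$. Every block reward is paid out at once. Beyond a fixed fee, the manager receives only a start-up payment of finite mean, as under Pay-Per-Last-N-Shares (PPLNS). To bring the relative standard deviation of a share's award down to $\sigma$, PPLNS and all other fixed-weight schemes need a mean delay of order at least $\sigma^{-2}$ rounds. We prove that, for fixed $p$ and $\sigma\to0$, the least delay among all hopping-proof schemes is $(1+o(1))(1-p)/\sigma$. If the payments to a share may not depend on earlier shares, the least delay is larger by an explicit factor $1.376\ldots$. This second frontier is attained asymptotically by an explicit scheme, uniformly in $p$.

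*Keywords:* Blockchain, mining pools, pool hopping, risk sharing, maturity time, mechanism design.

*JEL Classification:* D47, D63, D81, G20.

## 1 Introduction

Miners join pools to reduce risk. They submit *shares*, which are partial solutions of the mining puzzle, and the pool divides each block reward among the shares. A manager who pays a fixed price per share removes the risk of each award, but needs capital and may go bankrupt. A pool that pays out only what it finds must instead spread its luck over the shares. Spreading takes time, so miners pay for lower risk by waiting longer. We ask how much waiting is necessary.

### 1.1 Risk, maturity and pool hopping

Rosenfeld (2011) evaluates a scheme by the variance of the award of a share and by its *maturity*, the mean time until the award is paid. He also asks that the scheme be *hopping-proof*, so that a miner cannot gain by joining only after favorable histories.

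His hopping immunity theorem says that a hopping-proof scheme which divides a fixed reward within each round is solo mining. Payments must therefore cross round boundaries. PPLNS does this by dividing each reward equally among the last $N$ shares. Under PPLNS and its variants with other fixed weights, the product of variance and maturity is essentially constant. Halving the standard deviation thus quadruples the wait.

### 1.2 Our contribution

We take from Can, Hougaard and Pourpouneh (2021) the view that a scheme assigns awards to shares as an arbitrary function of the pool's history. We optimize over this whole design space, assuming independent shares, constant difficulty and immediate reporting.

Theorem 1 gives the asymptotic frontier for hopping-proof schemes that pay out each reward at once. For fixed success probability $p$ and small risk, it is

$$\text{relative standard deviation}\times\text{maturity in rounds}\;\sim\;1-p .$$

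So halving the standard deviation need only double the wait. The lower bound covers every history-dependent scheme. The schemes that approach it are exactly hopping-proof and exactly budget balanced after every history.

Those schemes come from a very large quadratic program. Theorem 2 gives an explicit alternative, a *cascade scheme*, whose maturity is asymptotically larger by the factor $1.376\ldots$. Under it, the entire payment stream of a share is independent of the history before its submission, as under PPLNS. We prove that it is asymptotically optimal among hopping-proof schemes with this property.

Finally, Proposition 2 shows that giving up hopping-proofness would gain at most a constant factor.

### 1.3 Related Literature

The closest work is Rosenfeld (2011, Sections 3.3 and 5.3), which studies the tradeoff for PPLNS and several variants. We know of no earlier hopping-proof scheme without manager risk whose maturity is $o(\sigma^{-2})$, and of no earlier lower bound for all such schemes. Can, Hougaard and Pourpouneh (2021) characterize round based schemes by absolute and relative redistribution. Versions of both principles reappear in our constructions.

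Fisch, Pass and Shelat (2017) show that fixed weights suffice, and that geometric weights are optimal for power utility. They apply utility to each payment separately. We evaluate the total award of a share, so a later payment can make up for a missing earlier one, and fixed weights no longer suffice. Roughgarden and Shikhelman (2021) also study variance-optimal pools. Schrijvers et al. (2016) and Lazos et al. (2021) study strategic reporting, which we do not treat.

Linear cascades are the geometric rules of Hougaard et al. (2017); see also Algaba et al. (2026). Read backwards in time, a cascade is a queue with controlled service. The exponent in Theorem 2 then corresponds to the square-root law of Berry and Gallager (2002), and the proof uses standard drift arguments for such queues.

Theorem 1 needs a different method. We relate the dual of the design problem to the sequential prediction of monotone Bernoulli sequences, a problem studied by Kotłowski, Koolen and Malek (2016). We use the normalized maximum likelihood distribution of Shtarkov (1987) and a lattice path identity of Bizley (1954); see also Spitzer (1956). The argument was guided by its Gaussian analogue, which involves the variational formula of Boué and Dupuis (1998), the Wills functional (see Mourtada, 2023), and the intrinsic volumes computed by Gao and Vitale (2001).

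Section 2 sets up the model and Section 3 states the axioms. Section 4 contains the results and Section 5 concludes. Longer proofs are in the Appendix.

## 2 Model and notation

Shares are numbered $1,2,\dots$ in order of submission. Let $X_t=1$ if share $t$ is a full solution and $X_t=0$ otherwise. The $X_t$ are independent, with $\Pr(X_t=1)=p\in(0,1/2]$. Write

$$q=1-p,\qquad v=pq,\qquad \xi_t=X_t-p,$$

and let $\mathcal F_t$ be generated by $X_1,\dots,X_t$. A round has expected length $1/p$. The block reward, net of a fixed fee, is normalized to $1$.

Each share has an account. There is also a start-up account, numbered $0$, which belongs to the manager.

**Definition 1.** A *reward sharing scheme* $\pi$ is a family of nonnegative $\mathcal F_t$-measurable payments $\pi_{s,t}$ to account $s$ at time $t$, for $t\ge1$ and $0\le s\le t$. The *award* of account $s$ is $\alpha_s=\sum_t\pi_{s,t}$.

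**Definition 2.** The *risk* $\sigma(\pi)$ and the *maturity* $M(\pi)$ are given by

$$\sigma(\pi)^2=\limsup_{T\to\infty}\frac1T\sum_{s=1}^T\mathbb E\Big(\frac{\alpha_s}{p}-1\Big)^2,\qquad M(\pi)=\limsup_{T\to\infty}\frac1T\sum_{s=1}^T\mathbb E\sum_{t\ge s}(t-s)\pi_{s,t}.$$

When the mean award is $p$, a unit of money waits $M/p$ shares on average, that is, $M$ expected rounds. We consider only schemes of finite risk. The *frontier* of a class of schemes is the infimum of $M(\pi)$ over its members with $\sigma(\pi)\le\sigma$.

**Example 1.** A *fixed-weight scheme* has weights $u_0,u_1,\dots\ge0$ summing to $1$. It pays $\pi_{s,t}=u_{t-s}X_t$ for $s\ge1$, and $\pi_{0,t}=X_t\sum_{k\ge t}u_k$. Then

$$\sigma^2=\frac qp\sum_k u_k^2,\qquad M=p\sum_k ku_k .$$

PPLNS has $u_k=1/N$ for $k<N$, so $M=q/(2\sigma^2)-p/2$.

## 3 Axioms

The first axiom says that the pool neither borrows nor keeps reserves. It is the fixed total reward axiom of Can, Hougaard and Pourpouneh, with payments grouped by the block that finances them and with an allowance for start-up.

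• **Fixed total reward:** $\sum_{s=0}^t\pi_{s,t}=X_t$ for all $t$, and $\mathbb E\alpha_0<\infty$.

The second says that a new share is always worth its expected contribution.

• **Hopping-proofness:** $\mathbb E[\alpha_s\mid\mathcal F_{s-1}]=p$ for all $s\ge1$.

A risk-averse or impatient miner may still prefer some histories to others. The third axiom excludes this.

• **Forward based rewards:** For $1\le s\le t$, the payment $\pi_{s,t}$ depends only on $X_s,\dots,X_t$.

Fixed-weight schemes of finite maturity satisfy all three axioms.

Our analysis rests on the *debt*

$$D_t=\sum_{s<t\le u}\pi_{s,u}\ \ge 0,$$

the amount that blocks from time $t$ onwards pay to older accounts.

**Lemma 1.** *Under fixed total reward, $D_1=\alpha_0$,*

$$D_{t+1}+X_t=D_t+\alpha_t,\tag{1}$$

*and $M(\pi)\ge\limsup_T\frac1T\sum_{t\le T}\mathbb ED_t$. If the scheme is also hopping-proof, then $\mathbb ED_t=\mathbb E\alpha_0\le M(\pi)$ for all $t$. If it is forward based, then $D_{t+1}$ is independent of $X_t$.*

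*Proof.* See Appendix A. ∎

**Remark 1.** The start-up account is necessary. If $\alpha_0=0$ in a hopping-proof scheme with fixed total reward, all debts vanish and the scheme is solo mining. By Lemma 1, the expected start-up payment is at most the maturity. Under PPLNS the two are equal.

**Remark 2.** Randomization does not help. Averaging payments over a scheme's independent coin tosses preserves the axioms and the maturity, and does not increase risk.

## 4 Efficient reward sharing schemes

### 4.1 Fixed weights

For comparison, we first record the tradeoff for the schemes of Example 1 (cf. Rosenfeld, 2011, Section 5.3).

**Proposition 1.** *Every fixed-weight scheme satisfies $M\ge 4q/(9\sigma^2)-p/2$.*

*Proof.* We may assume $M<\infty$. Let $u(x)=u_k/p$ on $[kp,(k+1)p)$. This probability density has mean $m=M+p/2$, and $\int u^2=\sigma^2/q$. By Cauchy–Schwarz,

$$2m\le\int_0^\infty u(x)(3m-x)^+\,dx\le(9m^3\sigma^2/q)^{1/2}.\qquad∎$$

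### 4.2 The hopping-proof frontier

Let $M_{\rm hp}(\sigma)$ be the frontier of the schemes that satisfy fixed total reward and hopping-proofness. Our main result determines it asymptotically.

**Theorem 1.** *Fix $p\in(0,1/2]$. As $\sigma\to0$,*

$$M_{\rm hp}(\sigma)=(1+o(1))\,\frac{1-p}{\sigma}.$$

*More precisely, with constants depending on $p$,*

$$\frac q\sigma-O\Big(\sigma^{-1/2}\sqrt{\log(1/\sigma)}\Big)\le M_{\rm hp}(\sigma)\le\frac q\sigma+O\Big(\sigma^{-4/5}\log(1/\sigma)\Big).$$

*Proof.* See Appendix B. ∎

The construction starts from awards of the form $p+v(\theta_s-z_s)$. The level $\theta_s$ reflects the pool's luck and is common to a stretch of consecutive shares. Within a stretch, luck thus changes all awards by the same absolute amount. The offset $z_s$ is the expected level at the time of submission, and it removes the gain from hopping.

Hopping-proofness is not responsible for the order $1/\sigma$.

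**Proposition 2.** *Fix $p$. As $\sigma\to0$, every scheme with fixed total reward and risk at most $\sigma$ has maturity at least $(1-o(1))\,q/(2\pi\sigma)$.*

*Proof.* By (1) and nonnegativity of the debt,

$$D_{j+1}\ge\max_{0\le k\le n}\sum_{s=j+1}^{j+k}\xi_s-\sum_{s=j+1}^{j+n}|\alpha_s-p|.$$

By the invariance principle, the maximum has mean $(1+o(1))\sqrt{2vn/\pi}$ as $n\to\infty$. Averaging over $j$ and using Lemma 1 gives $M\ge(1+o(1))\sqrt{2vn/\pi}-np\sigma$. Take $n=\lceil v/(2\pi p^2\sigma^2)\rceil$. ∎

### 4.3 Cascade schemes

Let $f:\mathbb R_+\to\mathbb R_+$ satisfy $f(0)=0$, with both $f(z)$ and $z-f(z)$ nondecreasing. In the *cascade scheme* of $f$, money flows from newer shares to older ones. A share whose total inflow is $z$ keeps $f(z)$ and passes the rest to its predecessor.

Formally, at time $t$ put $Q^t_{t+1}=0$ and, for $s=t,\dots,1$,

$$Z_s^t=X_s+Q^t_{s+1},\qquad Q^t_s=Z_s^t-f(Z_s^t).\tag{2}$$

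By time $t$, share $s$ has received $f(Z^t_s)$ in total, and account $0$ has received $Q_1^t$.

In a relative fair scheme of Can, Hougaard and Pourpouneh, each share keeps a preset fraction of its inflow, and the cascade stops at the start of the round. Here the cascade crosses rounds. The choice $f(z)=\varepsilon z$ gives geometric weights, and a hard cap $f(z)=\min\{z,b\}$ gives Rosenfeld's pay-once PPLNS.

The efficient choice is a soft cap. Let $-a=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and put $G(x)=-\mathrm{Ai}'(x-a)/\mathrm{Ai}(x-a)$ for $x>0$. For a sufficiently large absolute constant $c_0$ and small $\kappa>0$, define

$$f_\kappa(z)=\min\big\{z,\ p+v\kappa\,G(\kappa(z+c_0))\big\}.\tag{3}$$

Let $M_{\rm fb}(\sigma)$ be the frontier of the schemes that satisfy all three axioms.

**Theorem 2.** *As $\sigma\to0$, uniformly in $p\in(0,1/2]$,*

$$M_{\rm fb}(\sigma)=(C_*+o(1))\,\frac{1-p}{\sigma},\qquad C_*=2(a/3)^{3/2}=1.376\ldots$$

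*For small $\kappa$, the cascade scheme of $f_\kappa$ satisfies all three axioms. As $\kappa\to0$, uniformly in $p$, its risk is $(1+o(1))\,q\kappa\sqrt{a/3}$ and its maturity is $(1+o(1))\,2a/(3\kappa)$.*

*Proof.* See Appendix C. ∎

The uniformity matters because $p$ is very small in practice.

## 5 Conclusion

The constant product of variance and maturity under PPLNS is not forced by budget balance and hopping-proofness. Table 1 summarizes what these requirements do force.

**Table 1.** Least maturity under fixed total reward, to leading order as $\sigma\to0$ with $p$ fixed.

| Class of schemes | Maturity in rounds |
|---|---|
| PPLNS | $q/(2\sigma^2)$ |
| Fixed weights | at least $4q/(9\sigma^2)$ |
| Hopping-proof and forward based | $1.376\ldots\times q/\sigma$ |
| Hopping-proof | $q/\sigma$ |
| No further axiom | between $q/(2\pi\sigma)$ and $q/\sigma$ |

Risk is measured here per share, which is the relevant measure for a miner who contributes for a short period. The long-run variance of the pool's total income is of course unaffected. We have also not addressed the strategic delay or withholding of shares. Whether the constant in Theorem 1 can be reached by a scheme as simple as a cascade remains open.

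# Appendix

## A Proof of Lemma 1

By definition $D_1=\alpha_0$, and

$$D_{t+1}-D_t=\sum_{u>t}\pi_{t,u}-\sum_{s<t}\pi_{s,t}=\alpha_t-X_t.$$

A payment $\pi_{s,u}$ appears in $D_t$ for exactly $u-s$ values of $t$. Hence

$$\sum_{s=1}^T\sum_u(u-s)\pi_{s,u}\ge\sum_{t=1}^T\Big(D_t-\sum_{u\ge t}\pi_{0,u}\Big).$$

Since $\mathbb E\alpha_0<\infty$, the mean of $\sum_{u\ge t}\pi_{0,u}$ tends to $0$. This gives the bound on $M(\pi)$.

Under hopping-proofness, (1) shows that $\mathbb ED_t$ is constant. Finally, $D_{t+1}=\sum_{u>t}\big(X_u-\sum_{t<s\le u}\pi_{s,u}\big)$. In a forward based scheme this depends only on $X_{t+1},X_{t+2},\dots$. ∎

## B Proof of Theorem 1

In this appendix, implicit constants depend only on $p$ unless stated otherwise.

### B.1 A likelihood sum

Let $0<w\le1/4$ and $c=e^{-w}$. Put $\psi(\theta)=\log(q+pe^\theta)$ and $\mu=\psi'$. Let $P_\theta$ be the Bernoulli law with mean $\mu(\theta)$.

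We have $\psi''=\mu(1-\mu)$ and $|(\log\psi'')'|\le1$. On $[0,w]$,

$$cv\le\psi''\le v/c,\qquad c\mu\le p\le\mu,\qquad 1-\mu\ge cq.\tag{4}$$

By Taylor's formula, for $\theta,z\in[0,w]$ and $x\in\{0,1\}$,

$$\log\frac{P_\theta(x)}{P_z(x)}=(\theta-z)(x-\mu(z))-H,\qquad \frac{cv}2(\theta-z)^2\le H\le\frac v{2c}(\theta-z)^2.\tag{5}$$

For vectors write $P_\theta(x)=\prod_sP_{\theta_s}(x_s)$. For a closed interval $J\subseteq[0,w]$, let $\|J\|=\int_J\sqrt{\psi''}$, let $S_0(J)=1$, and let

$$S_n(J)=\sum_{x\in\{0,1\}^n}\ \max_{\theta\in J^n,\ \theta_1\ge\dots\ge\theta_n}P_\theta(x).$$

**Lemma 2.** *Uniformly in $w$, $J$ and $0<\beta\le1/2$,*

$$\log\sum_{n\ge0}e^{-\beta n}S_n(J)=\frac{\|J\|}{\sqrt{2\beta}}+O(\log(1/\beta)).$$

*Proof.* Call a nonempty binary word a *face of slope $r$* if its mean is $r$ and every prefix has mean at most $r$. The least concave majorant of the partial sums splits each word uniquely into faces of strictly decreasing slopes.

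On a face of slope $r$ and length $\ell$, summation by parts gives $\sum_s\theta_s(x_s-r)\le0$ for nonincreasing $\theta$. The likelihood of the face is therefore at most $\gamma(r)^\ell$, where

$$\gamma(r)=\max_{\theta\in J}\mu(\theta)^r(1-\mu(\theta))^{1-r}.$$

A constant parameter attains this value, and that parameter is nondecreasing in $r$. So the maximal likelihood of a word is the product of $\gamma(r)^\ell$ over its faces.

Let $n_{\ell,r}$ be the number of faces of length $\ell$ and slope $r$. Bizley's identity states that, for each rational $r\in[0,1]$, as formal power series,

$$1+\sum_{\ell\ge1} n_{\ell,r}u^\ell=\exp\Big(\sum_{\ell\ge1:\ r\ell\in\mathbb Z}\binom{\ell}{r\ell}\frac{u^\ell}{\ell}\Big).$$

Substitute $u=e^{-\beta}\gamma(r)$ and multiply over $r$. All terms are nonnegative, so

$$\log\sum_ne^{-\beta n}S_n(J)=\sum_{\ell\ge1}\frac{e^{-\beta\ell}}{\ell}C_\ell,\qquad C_\ell=\sum_{j=0}^\ell\binom\ell j\gamma(j/\ell)^\ell .$$

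The terms of $C_\ell$ with $j/\ell\notin\mu(J)$ are binomial probabilities at an endpoint of $J$, so they total at most $2$. By Stirling's formula, a term with $r=j/\ell\in\mu(J)$ equals $(2\pi\ell r(1-r))^{-1/2}(1+O(1/\ell))$.

Since $\int_{\mu(J)}(r(1-r))^{-1/2}dr=\|J\|$, we get $C_\ell=\|J\|\sqrt{\ell/(2\pi)}+O(1)$. Now use $\sum_\ell e^{-\beta\ell}\ell^{-1/2}=\sqrt{\pi/\beta}+O(1)$ and $\sum_\ell e^{-\beta\ell}/\ell=O(\log(1/\beta))$. ∎

### B.2 Lower bound

Take a hopping-proof scheme with fixed total reward and risk at most $\sigma$. Put $y_s=\alpha_s-p$, $L=\mathbb E\alpha_0$ and $J=[0,w]$, and fix $n$.

For $x\in\{0,1\}^n$, let $\theta(x)$ attain the maximum in $S_n(J)$. Let $X'$ have the law $x\mapsto P_{\theta(x)}(x)/S_n(J)$.

Changing one letter from $0$ to $1$ multiplies this probability by a factor in $[p/q,\,e^wp/q]$. Hence $\Pr(X_s'=1\mid X'_{<s})=\mu(z_s)$ for some $z_s\in[0,w]$ determined by $X'_{<s}$. With $\theta=\theta(X')$, we then have identically

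$$\log S_n(J)=\sum_{s=1}^n\log\frac{P_{\theta_s}(X_s')}{P_{z_s}(X'_s)}.\tag{6}$$

We couple $X'$ with the pool. Given $X'$, draw $X_1,\dots,X_n$ independently with

$$\Pr(X_s=1\mid X')=p+c\,(X_s'-\mu(z_s)),$$

which lies in $[0,1]$ by (4). Draw all other shares independently.

Given $(X'_{<s},X_{<s})$, the variable $X_s$ is Bernoulli$(p)$. So $X$ has the correct law, and $(X_s,X_{s+1},\dots)$ is independent of $(X'_{<s},X_{<s})$. Hopping-proofness then gives $\mathbb E z_sy_s=0$. The coupling also gives

$$\mathbb E(\theta_s-z_s)(X_s'-\mu(z_s))=c^{-1}\mathbb E\theta_s\xi_s.$$

Put $\theta_{n+1}=0$. By (1) and summation by parts,

$$\sum_{s=1}^n\theta_s(\xi_s-y_s)=\sum_{t=1}^n(\theta_t-\theta_{t+1})(D_1-D_{t+1})\le wD_1.$$

Take expectations in (6) and use (5). This gives

$$\log S_n(J)\le\frac{wL}c+\sum_{s=1}^n\mathbb E\Big[\frac{(\theta_s-z_s)y_s}{c}-\frac{cv}2(\theta_s-z_s)^2\Big]\le\frac{wL}c+\frac1{2vc^3}\sum_{s=1}^n\mathbb Ey_s^2.$$

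The same argument applies to shares $j+1,\dots,j+n$, because $\mathbb ED_{j+1}=L$. Averaging over $j$, we obtain for every $n$

$$\log S_n(J)\le \frac{wL}{c}+c\beta n,\qquad\text{where }\beta=\frac{p^2\sigma^2}{2vc^4}.$$

Therefore $\sum_ne^{-\beta n}S_n(J)\le e^{wL/c}/(1-e^{-(1-c)\beta})$. Compare this with Lemma 2, using $\|J\|\ge w\sqrt{cv}$. We find

$$M(\pi)\ge L\ge c^{7/2}\,\frac q\sigma-O\Big(\frac1w\log\frac1{w\sigma}\Big).$$

The choice $w=\sqrt{\sigma\log(1/\sigma)}$ proves the lower bound.

### B.3 Upper bound

Let $L$ be large, and set

$$w=L^{-1/5},\qquad n=\lceil L^{11/5}\rceil,\qquad K=L^{3/5},\qquad B=L+K.$$

We first design awards for $n$ shares and show that they can be paid as blocks arrive. We then repeat the design indefinitely.

**Step 1: A finite program.** Choose functions $U,y_1,\dots,y_n$ of $(X_1,\dots,X_n)$, and write $\Delta_t=\sum_{s\le t}(\xi_s-y_s)$. Minimize

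$$\mathbb E\Big[\frac1{2v}\sum_sy_s^2+wU\Big]$$

subject to

$$\mathbb E[y_s\mid\mathcal F_{s-1}]=0,\qquad U\ge0,\qquad \Delta_t\le L+U\quad(1\le t<n),\qquad\Delta_n\le U.$$

This finite-dimensional convex quadratic program is feasible and bounded below. It therefore has an optimal solution with Lagrange multipliers. Fix such a solution and call its value $\Gamma$.

Normalize the multipliers by the probabilities of the histories. Let $z_s$, which is $\mathcal F_{s-1}$-measurable, belong to the $s$-th equality constraint. Let $\lambda_t\ge0$ belong to the constraint on $\Delta_t$, and put $\theta_s=\sum_{t\ge s}\lambda_t$. The first-order conditions give

$$y_s=v(\theta_s-z_s),\qquad w\ge\theta_1\ge\dots\ge\theta_n\ge0.$$

In particular, $z_s=\mathbb E[\theta_s\mid\mathcal F_{s-1}]\in[0,w]$.

Define the provisional awards $Y_0=L+U$ and $Y_s=p+y_s\in[p/2,2p]$. With $N_t=\sum_{s\le t}X_s$, the constraints imply $\sum_{s=0}^tY_s\ge N_t$ for all $t\le n$. Complementary slackness gives

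$$U>0\ \Rightarrow\ \theta_1=w,\qquad\quad \sum_{s=0}^tY_s>N_t\ \Rightarrow\ \theta_{t+1}=\theta_t\quad(1\le t<n).\tag{7}$$

Evaluating the Lagrangian at the optimum gives

$$\Gamma=\mathbb E\Big[\sum_s\theta_s\xi_s-\frac v2\sum_s(\theta_s-z_s)^2-L(\theta_1-\theta_n)\Big].\tag{8}$$

**Step 2: The value of the program.** We reverse the coupling of B.2. Given $X$, draw $X'_1,\dots,X'_n$ independently with

$$\Pr(X'_s=1\mid X)=\mu(z_s)+c\xi_s,$$

which lies in $[0,1]$ by (4). Given $(X_{<s},X'_{<s})$, the variable $X_s'$ has law $P_{z_s}$. Also, $\mathbb E(\theta_s-z_s)(X'_s-\mu(z_s))=c\,\mathbb E\theta_s\xi_s$.

Insert this identity and (5) into (8), and use $\frac v2\mathbb E\sum_s(\theta_s-z_s)^2\le\Gamma$. We get

$$c\,(2-c^{-2})\,\Gamma\le\mathbb E\log\frac{P_\theta(X')\,e^{-cL(\theta_1-\theta_n)}}{P_z(X')}.\tag{9}$$

Let $F(x)$ be the maximum of $P_\vartheta(x)e^{-cL(\vartheta_1-\vartheta_n)}$ over nonincreasing $\vartheta\in[0,w]^n$. Successive conditioning gives $\mathbb E[\mathbf 1\{X'=x\}/P_z(x)]=1$ for each word $x$. By Jensen's inequality, the right side of (9) is thus at most $\log\sum_xF(x)$.

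Divide $[0,w]$ into $\lceil L\rceil$ equal parts. There are $O(L^2)$ intervals $J$ with endpoints on this grid. Each interval $[\vartheta_n,\vartheta_1]$ lies in one of length $|J|\le\vartheta_1-\vartheta_n+2/L$. Hence

$$\sum_xF(x)\le e^2\sum_Je^{-cL|J|}S_n(J).$$

Apply Lemma 2 with $\beta=v/(2c^3L^2)$. By (4), $\|J\|/\sqrt{2\beta}\le cL|J|$, so

$$\log S_n(J)\le\beta n+cL|J|+O(\log L).$$

It follows that $\log\sum_xF(x)\le\beta n+O(\log L)$. Since $n/L^2\sim1/w$, we conclude that

$$\mathbb E\sum_sy_s^2\le2v\Gamma\le\frac{nv^2}{L^2}\big(1+O(w\log L)\big),\qquad\mathbb EU\le\frac\Gamma w=O(L^{2/5}).\tag{10}$$

**Step 3: Paying without knowing the future.** For $0\le s\le t\le n$, let $\underline Y_s(t)$ be the minimum of $Y_s$ over all continuations of $X_1,\dots,X_t$. We claim that

$$\sum_{s=0}^t\underline Y_s(t)\ge N_t.\tag{11}$$

Compare two continuations, marking the second by a tilde. They share $z_1,\dots,z_t$. So for $1\le s\le t$ we have $Y_s\ge\tilde Y_s$ if and only if $\theta_s\ge\tilde\theta_s$.

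Let $i\le t$ be the first index at which the awards differ, if there is one, say $Y_i>\tilde Y_i$. If $i=0$, then $U>0$, and (7) gives $\theta_1=w\ge\tilde\theta_1$.

Now suppose that $\max(i,1)\le s<t$ and $Y_k\ge\tilde Y_k$ for all $k\le s$. Then $\sum_{k\le s}Y_k>\sum_{k\le s}\tilde Y_k\ge N_s$. By (7),

$$\theta_{s+1}=\theta_s\ge\tilde\theta_s\ge\tilde\theta_{s+1}.$$

By induction, $Y_s\ge\tilde Y_s$ for all $s\le t$. Thus the vectors $(Y_0,\dots,Y_t)$ of the finitely many continuations are totally ordered. A single continuation minimizes all coordinates, which proves (11).

The floors $\underline Y_s(t)$ are nonnegative and nondecreasing in $t$. By (11), a block found at time $t$ can be paid out in full without any account's total exceeding its floor. We do so, serving the oldest accounts first.

**Step 4: Closing an epoch with a fixed liability.** Consider the nonnegative martingales

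$$U_t=\mathbb E[U\mid\mathcal F_t],\qquad V_t=\mathbb E[U-\Delta_n\mid\mathcal F_t],\qquad W_t=U_t+V_t.$$

Since $\mathbb E\Delta_n=0$, we have $W_0=2\mathbb EU=O(L^{2/5})$. This is below $pK$ for large $L$.

Let $\tau$ be the first $t$ with $W_t>pK$, or $n$ if there is none. The shares $1,\dots,\tau$ form an *epoch*. Nonnegativity and $p\le q$ give $W_{t+1}\le W_t/p$, so $W_\tau\le K$. The maximal inequality gives

$$\Pr(\tau<n)\le \frac{W_0}{pK}=O(w),\qquad\text{so}\quad\mathbb E\tau\ge n(1-O(w)).\tag{12}$$

Define the *entitlements*

$$A_s=\mathbb E[Y_s\mid\mathcal F_\tau]\quad(1\le s\le\tau),\qquad A_0=B+U_\tau-V_\tau .$$

Since $V_\tau\le K$, we have $A_0\ge\mathbb E[Y_0\mid\mathcal F_\tau]$. So every entitlement is at least the floor of its account at time $\tau$.

For $s>t$, both $\xi_s$ and $y_s$ have mean zero given $\mathcal F_t$. Hence $U_\tau-V_\tau=\sum_{s=1}^\tau(X_s-A_s)$, that is,

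$$\sum_{s=0}^\tau A_s=N_\tau+B.$$

Let the *balance* $b_s$ be $A_s$ minus the payments of Step 3 to account $s$ up to time $\tau$. The balances are nonnegative and sum to exactly $B$, and $b_s\le2p$ for $s\ge1$.

Put $\delta=\mathbb Eb_0/B$. Then $\delta<1$, because $b_1\ge p/2$ in an epoch without blocks.

The event $\{s\le\tau\}$ lies in $\mathcal F_{s-1}$, and on it $\mathbb E[A_s\mid\mathcal F_{s-1}]=p$. By Jensen's inequality and optional stopping,

$$\mathbb E\sum_{s=1}^\tau(A_s-p)^2\le\mathbb E\sum_{s=1}^ny_s^2,\qquad \mathbb EA_0=B,\qquad\operatorname{Var}A_0\le\mathbb EW_\tau^2\le KW_0=O(L).\tag{13}$$

**Step 5: Repeating the epochs.** Run epochs one after another, each on its own shares. They are independent and identically distributed. Initially the manager holds the only balance, equal to $B$.

In each epoch, account $0$ is owned by the holders of the outstanding balances. A holder with balance $b$ receives the fraction $b/B$ of each payment to that account, and ends the epoch with balance $b\,b_0/B$. So balances always total $B$ between epochs, the balance of a share never exceeds $2p$, and every block is paid out at once.

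*Axioms.* During an epoch, a holder's receipts plus balance change by $b(A_0/B-1)$. This has conditional mean zero. The holder's expected balance is multiplied by $\delta$.

Receipts plus balance therefore form an $L^2$-bounded martingale across epochs, and it converges to the award. It follows that $\mathbb E\alpha_0=B$ and $\mathbb E[\alpha_s\mid\mathcal F_{s-1}]=p$ for every share. Both axioms hold.

*Risk.* Martingale increments are orthogonal, so we may add up the variance epoch by epoch. By (13), an epoch contributes at most $\mathbb E\sum_s y_s^2$ through its own shares. Through older shares it contributes at most

$$\Big(\sum b^2\Big)\frac{\operatorname{Var}A_0}{B^2}\le\frac{2p\operatorname{Var}A_0}B=O(1).$$

By Wald's identity, the expected number of epochs that begin by time $T$ is at most $(T+n)/\mathbb E\tau$. Later epochs contribute to shares $1,\dots,T$ an amount bounded in $T$, because the expected balances of these shares decay geometrically. By (10) and (12),

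$$p^2\sigma(\pi)^2\le\frac{\mathbb E\sum_s y_s^2+O(1)}{\mathbb E\tau}\le\frac{v^2}{L^2}\big(1+O(w\log L)\big).$$

*Maturity.* Counting payments as in Appendix A,

$$\sum_{s=1}^T\sum_u(u-s)\pi_{s,u}\le\sum_{t=1}^TD_t+\sum_{s=1}^T\sum_{u>T}(u-T)\pi_{s,u}.$$

The first term on the right has mean $TB$, by Lemma 1. For the second, the epoch containing $T$ pays at most $n$, all by time $T+n$. The $k$-th epoch after it pays shares $1,\dots,T$ at most $B\delta^{k-1}$ in expectation, all by time $T+(k+1)n$. So the mean of the second term is bounded in $T$, and $M(\pi)\le B$.

We have constructed a scheme satisfying both axioms with

$$\sigma(\pi)\le\frac qL\big(1+O(L^{-1/5}\log L)\big),\qquad M(\pi)\le L+L^{3/5}.$$

Taking $L=(q/\sigma)\big(1+C\sigma^{1/5}\log(1/\sigma)\big)$ with $C$ large proves the upper bound. ∎

## C Proof of Theorem 2

In this appendix no implicit constant depends on $p$. We use $v\le p\le2v$.

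The Airy equation gives

$$G'-G^2=a-x,\qquad G'(x)=\mathrm{Ai}(x-a)^{-2}\int_x^\infty\mathrm{Ai}(u-a)^2\,du>0.\tag{14}$$

The function $G(x)+1/x$ is analytic at $0$. As $x\to\infty$, the standard expansion of $\mathrm{Ai}$ gives $G(x)\sim\sqrt x$ and $G'(x)=O(x^{-1/2})$. Together with $G''=2GG'-1$, these facts imply that on $(0,\infty)$

$$G=-1/x+O(1+\sqrt x),\qquad G'=O(1+x^{-2}),\qquad G''=O(1+x^{-3}).\tag{15}$$

### C.1 Lower bound

Fix $\varepsilon>0$. There is a bounded function $\tilde G$ on $\mathbb R$, with two bounded continuous derivatives, such that

$$\tilde G'(x)-\tilde G(x)^2\ge a-\varepsilon-x\qquad\text{for }x\ge0.$$

To construct it, start from $G(x+\varepsilon/2)$. Choose a point beyond which this function is positive and has derivative at most $\varepsilon/2$. Past that point, multiply the derivative by a smooth cutoff. Finally, extend smoothly to negative $x$.

Put $g(x)=\kappa\tilde G(\kappa x)$, and let $\varphi'=g$. Take a scheme that satisfies the three axioms and has risk at most $\sigma$, and put $y_t=\alpha_t-p$. By Lemma 1, $D_t+y_t=D_{t+1}+\xi_t$, and $\xi_t$ is independent of $D_{t+1}$.

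Use Taylor's formula, the inequality $gy\le vg^2/2+y^2/(2v)$, and $\mathbb E|\xi_t|^3\le v$. With constants depending on $\varepsilon$, we get

$$\mathbb E\varphi(D_t+y_t)\le\mathbb E\varphi(D_t)+\frac v2\mathbb Eg(D_t)^2+\frac{1+O(\kappa^2)}{2v}\,\mathbb Ey_t^2,$$

$$\mathbb E\varphi(D_{t+1}+\xi_t)\ge\mathbb E\varphi(D_{t+1})+\frac v2\mathbb Eg'(D_{t+1})-O(v\kappa^3).$$

The left sides are equal. The terms $\mathbb E\varphi(D_t)$ are bounded in $t$, since $\varphi$ is Lipschitz and $\mathbb ED_t$ is constant. Averaging over $t$ therefore yields

$$(1+O(\kappa^2))\frac{\sigma^2}{q^2}\ge(a-\varepsilon)\kappa^2-\kappa^3M(\pi)-O(\kappa^3).$$

Choose $\kappa=(\sigma/q)\sqrt{3/a}$. Then $\kappa M(\pi)\ge2a/3-\varepsilon-O(\kappa)$. Since $\varepsilon$ is arbitrary,

$$M_{\rm fb}(\sigma)\ge(C_*-o(1))\,q/\sigma.\tag{16}$$

### C.2 Upper bound

Now let $g(x)=\kappa G(\kappa(x+c_0))$, with $c_0\ge4$. For $x\ge0$, $r=1/(x+c_0)$ and $|u|\le1$, the estimates (15) give

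$$\begin{gathered}g(x+u)=-r+O(r^2+\kappa+\kappa^{3/2}r^{-1/2}),\\ g'(x+u)=O(r^2+\kappa^2),\qquad g''(x+u)=O(r^3+\kappa^3),\end{gathered}\tag{17}$$

with constants independent of $c_0$. We choose $c_0$ large and then $\kappa$ small.

**Step 1: The axioms.** On $\mathbb R_+$ we have $g\ge-1$ and $0<g'\le1$, and also $g(2)<0$. So $f=f_\kappa$ satisfies $f(0)=0$, and $f(z)$ and $z-f(z)$ are nondecreasing.

By backward induction in (2), all cumulative payments are nondecreasing in $t$. They sum to $X_1+\dots+X_t$, and they are forward based.

Let $z_0>1$ solve $p+vg(z_0)=1$. Backward induction also gives $Q_s^t\le z_0-1$. The limit of $Q^t_s$ as $t\to\infty$ is the debt $D_s$. Hence $(D_s,X_s)$ is stationary, and

$$0\le D_s\le z_0-1,\qquad\alpha_s=f(D_{s+1}+X_s)\in[0,1].$$

In particular $\alpha_0=D_1$ is bounded. By (1), $\mathbb E\alpha_s=p$, and $\alpha_s$ is independent of $\mathcal F_{s-1}$. So all three axioms hold.

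The numbers $m_k=\mathbb E\pi_{s,s+k}$ do not depend on $s\ge1$, and they sum to $p$. Thus $\mathbb E\pi_{0,t}=\sum_{k\ge t}m_k$, and $M(\pi)=\sum_k km_k=\mathbb ED_1$.

For the remaining steps, write $D=D_2$, $\xi=\xi_1$, $y=\alpha_1-p$ and $r=1/(D+c_0)$. Then $\xi$ is independent of $D$, and $D+\xi-y$ has the same law as $D$.

**Step 2: The debt is rarely small.** Let $h(x)=(x+c_0)^{-1/2}$ and $\bar y=vg(D+1)\in[-p,q]$. Then $y\le\bar y$ and $|\xi-\bar y|\le1$. Since $h$ is decreasing, Taylor's formula and (17) give

$$\begin{aligned}\mathbb E[h(D+\xi-y)\mid D]-h(D)&\le\tfrac12r^{3/2}\bar y+\big(\tfrac38r^{5/2}+O(r^{7/2})\big)(v+|\bar y|)\\&\le v\big(-\tfrac18r^{5/2}+O(r^{7/2}+\kappa r^{3/2}+\kappa^{3/2}r)\big).\end{aligned}$$

The left side has mean zero. Fix $c_0$ so large that the error in $r^{7/2}$ is at most $r^{5/2}/16$.

With $\eta=(\mathbb Er^{5/2})^{2/5}$, Hölder's inequality gives $\eta^{5/2}=O(\kappa\eta^{3/2}+\kappa^{3/2}\eta)$. Hence $\eta=O(\kappa)$. Since $r\le1$, it follows that

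$$\mathbb Er^j=O(\kappa^{\min(j,\,5/2)})\qquad\text{for each fixed }j>0.\tag{18}$$

**Step 3: Risk and maturity.** Write $g$ and $g'$ for their values at $D$. If $D>1$, then $y=vg(D+X_1)$. If $D\le1$, then $|y|\le p$ and $r$ is bounded below. In both cases,

$$y/v=g+O(r^2+\kappa^2).\tag{19}$$

Since $|\xi|,|y|\le1$, this gives $\mathbb E[(\xi-y)^2\mid D]=v\big(1+O(|g|+r^2+\kappa^2)\big)$.

Let $\varphi$ be a primitive of the function $g$. Expand the identity $\mathbb E\varphi(D+\xi-y)=\mathbb E\varphi(D)$, using (17), (19) and $|\xi-y|\le1$. After division by $v$,

$$2\,\mathbb Eg^2-\mathbb Eg'=O\big(\mathbb E[(r^2+\kappa^2)(|g|+r+\kappa)]\big)=O(\kappa^{5/2}+\kappa\,\mathbb Eg^2).$$

The last equality uses (18), together with $r^2|g|=O(r^3+\kappa r^2+\kappa^{3/2}r^{3/2})$ and $\kappa^2|g|\le\kappa^3+\kappa g^2$.

By (14), $g'=g^2+a\kappa^2-\kappa^3(D+c_0)$. Therefore

$$(1+O(\kappa))\,\mathbb Eg^2+\kappa^3M(\pi)=a\kappa^2+O(\kappa^{5/2}).$$

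In particular, $\mathbb Eg^2=O(\kappa^2)$. By (18) and (19), $\mathbb E(y/v-g)^2=O(\kappa^{5/2})$. Since $\mathbb E(y/v)^2=\sigma(\pi)^2/q^2$, we obtain

$$x+m=a+o(1),\qquad\text{where } x=\frac{\sigma(\pi)^2}{q^2\kappa^2},\quad m=\kappa M(\pi).$$

Thus $\sigma(\pi)\to0$, and (16) gives $xm^2\ge4a^3/27-o(1)$. On the segment $x+m=a$ with $x,m\ge0$, the product $xm^2$ has maximum $4a^3/27$, attained only at $(a/3,\,2a/3)$. Hence $x\to a/3$ and $m\to2a/3$, uniformly in $p$. These are the stated asymptotics for the cascade.

Finally, fix $\varepsilon\in(0,1)$ and take $\kappa=(1-\varepsilon)(\sigma/q)\sqrt{3/a}$. For small $\sigma$, the cascade has risk at most $\sigma$ and maturity $(C_*+o(1))\,q/((1-\varepsilon)\sigma)$. Letting $\varepsilon\to0$ matches (16). ∎
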